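# What Does Reweighting Doubly Robust Scores Protect Against?

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient recipe for robust policy learning computes doubly robust scores and passes them to a distributionally robust optimization (DRO) solver. The recipe is meant to guard against covariate shift, but the solver also reweights treatments and outcomes, and it can converge to the wrong policy. We ask what it computes instead. For general law-invariant ambiguity sets, we show that its objective, maximized over the outcome model, is exactly the worst-case advantage when hidden population shift, unmeasured confounding and propensity error share one budget. We then classify ambiguity sets in two ways. First, the objective is the sharp bound for hidden shift alone if and only if the set constrains only the range of the likelihood ratio. CVaR qualifies, while KL and $\chi^2$ do not. Second, one modulus of the set determines how much a propensity error $\varepsilon$ can inflate the objective. For KL and $\chi^2$ the inflation is of order $\varepsilon^2$ *with an arbitrary outcome model*, and no set does better. For every set that gives sharp bounds it is of order $\varepsilon$. Finally, we obtain a CVaR policy learner whose statistical error is minimax optimal up to a logarithm that does not depend on the sample size.

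## 1 Introduction

Doubly robust scores turn policy learning into weighted classification. Each unit receives a score whose conditional mean approximates its treatment effect, and the learner maximizes an average of signed scores (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). If the policy will be deployed in a different population, it is tempting to replace this average by its worst case over reweightings of the sample. Mandal (2026) proposes this method for KL, $\chi^2$ and CVaR ambiguity sets. We call it *score reweighting*.

A weight attached to an observation can depend on its treatment and outcome as well as its covariates. The adversary can therefore exploit the noise in the score. Moreover, the outcome model now changes the population objective even when the propensity is known. It is not evident that this objective has a causal meaning. We ask what it protects against, and what becomes of double robustness after reweighting.

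**Our Contributions**: We first show that score reweighting is inconsistent for its intended covariate-shift target (Proposition 1). We then prove the following.

- With the outcome model tuned, the objective is the exact worst case over hidden shift, confounding and propensity error (Theorem 1). Mandal (2026) suggests an ambiguity set covering both shift and confounding as future work. Score reweighting already uses one.
- The tuned objective is always sharp for hidden shift alone if and only if the ambiguity set is a *range set* (Theorem 2). For any other set, no unbiased score achieves this.
- The worst overstatement caused by a propensity error $\varepsilon$ lies between the orders $\varepsilon^2$ and $\varepsilon$, and every exponent in between occurs (Theorem 3). For KL and $\chi^2$, outcome and propensity errors $n^{-\beta}$ and $n^{-\gamma}$ inflate the objective by $O(n^{-\gamma-\max(\beta,\gamma)})$, in place of the usual $O(n^{-\gamma-\beta})$ (Theorem 4).
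- For CVaR at level $\alpha$, overlap $\kappa$ and classes of dimension $d$, we learn the best policy under hidden shift with statistical error $\widetilde O(\sqrt{d/(\alpha\kappa n)})$, and we prove a matching lower bound (Theorem 5).

**Related Work**

**Robust policy learning.** Kallus et al. (2022) debias the dual of a robust value problem. Jeong and Namkoong (2020) and Kallus (2023) debias the CVaR of the conditional average treatment effect. These methods do not reweight the scores themselves. The closest precedent for Theorem 2 is Theorem 7 of Lei, Sahoo and Wager (2023). They fix the covariate law and the assignment probabilities, and bound a conditional likelihood ratio. They then show that the worst cases over observed data and over potential outcomes agree. Our sufficiency proof rests on a similar coupling idea. Our adversary can also move the covariates and the assignment, and we prove a converse over all ambiguity sets.

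**Individual treatment effects.** Kallus (2023) gives lower bounds on the CVaR of the individual effect that are tight given conditional means and variances. Kallus (2022) gives sharp bounds for binary outcomes. Ji, Lei and Spector (2023) obtain sharp bounds for general estimands from optimal transport duals. Their guarantees for observational data require a product rate or a separate conservative-bias condition. The extremal coupling for CVaR and its hinge formula are classical (Meilijson and Nádas, 1979). What we add is that this bound is the CVaR of an ordinary doubly robust score.

**Sensitivity analysis.** Dorn and Guo (2023) showed that balancing constraints make a conservative reweighting analysis sharp; see also Dorn, Guo and Kallus (2025). Our use of the outcome model as a Lagrange multiplier follows that idea. Jin, Ren and Zhou (2022) and Ishikawa, He and Kanamori (2023) bound confounding by $f$-divergences within a fixed population. To our knowledge, neither the identity in Theorem 1 nor the classifications in Theorems 2 and 3 have appeared before.

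## 2 Setting

We observe $n$ independent copies of $(X,W,Y)\sim P_0$, where $X$ lies in a standard Borel space and $W\in\{0,1\}$. Let $e_w(x)=P_0(W=w\mid X=x)$ and $e=e_1$. Let $\mu(x,w)=\mathbb E[Y\mid X=x,W=w]$ and $\tau(x)=\mu(x,1)-\mu(x,0)$. A policy is a measurable map $\pi$ into $\{0,1\}$, and we write $s=2\pi(X)-1$. The following assumption holds throughout.

**Assumption 1.** $|Y|\le M/2$, and $e(x)\in[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2]$.

**Ambiguity sets.** An *ambiguity set* $\mathcal U$ is a class of nonnegative mean-one random variables $L$, read as likelihood ratios, in which membership depends only on the law of $L$. We require that $\mathcal U$

- is closed under convex combinations, $L^1$ limits and conditional expectations;
- is uniformly integrable and contains a nonconstant variable.

The main examples are
$$\text{KL: } \mathbb E[L\log L]\le\rho,\qquad \chi^2\text{: } \tfrac12\mathbb E(L-1)^2\le\rho,\qquad \text{CVaR: } L\le1/\alpha,$$
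with $\rho>0$ and $0<\alpha<1$. For bounded $Z$ put $R(Z)=\inf_{L\in\mathcal U}\mathbb E[LZ]$. Conditioning $L$ shows that $R(Z)$ depends only on the law of $Z$, and that $R(Z)\le R(\mathbb E[Z\mid X])$.

**Two robust advantages.** A *completion* of $P_0$ is a law $P$ of $(X,Y(0),Y(1),W)$ with $|Y(w)|\le M/2$ under which $(X,W,Y(W))\sim P_0$. It is *unconfounded* if $W$ is independent of $(Y(0),Y(1))$ given $X$. With $\Delta=Y(1)-Y(0)$, define
$$A(\pi)=R(s\tau(X)),\qquad H(\pi)=\inf_{P\text{ unconfounded}}R(s\Delta).$$
The first is the robust advantage of Mandal (2026), in which only $X$ shifts. The second also allows *hidden shift*, meaning a shift in unobserved effect modifiers. We have $H(\pi)\le A(\pi)$.

**Scores.** Let $m$ be any bounded outcome model, and let $\hat e$ be any working propensity bounded away from $0$ and $1$. The doubly robust score (Robins, Rotnitzky and Zhao, 1994) is
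$$\Gamma_{m,\hat e}=m(X,1)-m(X,0)+\frac{2W-1}{\hat e_W(X)}\big(Y-m(X,W)\big)=\frac{2W-1}{\hat e_W(X)}\big(Y-b(X)\big),\tag{1}$$
where $b=\hat e_0\,m(\cdot,1)+\hat e_1\,m(\cdot,0)$. As $m$ varies, $b$ ranges over all bounded functions. Score reweighting chooses $\pi$ to maximize $R$ at the empirical law of $s\Gamma_{m,\hat e}$.

**Proposition 1.** *Consider KL or $\chi^2$ with any radius, or CVaR with $\alpha<1/2$. There is a balanced randomized trial with constant $\tau>0$ in which score reweighting over the two constant policies, run with the true nuisances, treats nobody with probability tending to one.*

The regret for $A$ therefore tends to $2\tau$, and Theorem 1 of Mandal (2026) fails as stated. Lemma 2 of that paper identifies a dual problem over the full observation with a worst case over $X$ alone. We use no result from that paper.

## 3 Analysis

We study the population objective with the outcome model tuned:
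$$S_{\hat e}(\pi)=\sup_m R(s\Gamma_{m,\hat e}).$$
An upper bound on $S_{\hat e}$ applies to every outcome model, however it was fitted.

A *target population* is a law $Q$ of $(X,Y(0),Y(1))$. Let $Q\otimes\hat e$ be the law obtained by assigning treatment in $Q$ at random with probability $\hat e(X)$.

**Theorem 1.** *For every ambiguity set, policy and working propensity,*
$$S_{\hat e}(\pi)=\inf\Big\{\mathbb E_Q[s\Delta]\ :\ \frac{d(Q\otimes\hat e)}{dP}\in\mathcal U\text{ for some completion }P\text{ of }P_0\Big\}.$$
*Here $P$ may be confounded, and $\inf\emptyset=+\infty$. In particular, $S_e(\pi)\le H(\pi)\le A(\pi)$.*

The ambiguity set thus limits the distance between the study that took place and an ideal experiment in the target population. For KL, the chain rule turns the constraint into
$$\mathrm{KL}\big(Q\,\|\,P_{X,Y(0),Y(1)}\big)+\mathbb E_Q\,\mathrm{KL}\big(\mathrm{Ber}(\hat e(X))\,\|\,\mathrm{Ber}(p_1)\big)\le\rho,$$
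where $p_w=P(W=w\mid X,Y(0),Y(1))$. The first term pays for population shift. The second pays for confounding and for a wrong propensity. For CVaR the two costs multiply:
$$\frac{dQ}{dP_{X,Y(0),Y(1)}}\cdot\max_w\frac{\hat e_w(X)}{p_w}\le\frac1\alpha .$$

**Proof sketch**: The function $b$ in (1) is a Lagrange multiplier that forces the reweighted data to have propensity $\hat e$. Any such law is the data law of an ideal experiment. We complete it and $P_0$ with the same counterfactual kernel, which preserves the likelihood ratio. See Appendix A.

## 4 Sharpness under Hidden Shift

Suppose the study is unconfounded and $e$ is known. Protection against confounding is then unnecessary, and we ask when it costs nothing.

Call $\mathcal U$ a *range set* if, whenever $L\in\mathcal U$, every mean-one variable with values in $[\operatorname{ess\,inf}L,\operatorname{ess\,sup}L]$ also belongs to $\mathcal U$. Examples are CVaR, the boxes $a\le L\le a'$, and the sets $\operatorname{ess\,sup}L\le K\operatorname{ess\,inf}L$. Range sets are uniformly bounded (Lemma 4), so KL and $\chi^2$ balls are not range sets.

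**Theorem 2.** *The following are equivalent.*

1. *$\mathcal U$ is a range set.*
2. *$S_e(\pi)=H(\pi)$ for every $P_0$ and every $\pi$.*
3. *$S_e(\pi)=H(\pi)$ for $\pi\equiv1$ in every trial with $e\equiv1/2$ and no covariates.*

For CVaR and $\pi\equiv1$, the theorem says that the largest CVaR of a doubly robust score is the sharp lower bound on the CVaR of the individual treatment effect. This value does not depend on the propensity, although the scores can be of size $M/\kappa$.

Changing the score cannot help the other sets. A score $\psi$ that is unbiased for all potential outcomes satisfies $e_1\psi(x,1,y_1)+e_0\psi(x,0,y_0)=y_1-y_0$ for all $y_0,y_1$. Separating variables shows that $\psi$ has the form (1). For KL and $\chi^2$, however, the loss amounts at most to a change of radius, which we display as a superscript.

**Proposition 2.** *For KL and $\chi^2$, $H^{\rho/\kappa}(\pi)\le S_e^{\rho}(\pi)\le H^{\rho}(\pi)$. Each inequality is an equality for some $P_0$ with noisy outcomes.*

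**Proof sketch of Theorem 2**: The adversary in $S_e$ has one weight function per arm, while the adversary in $H$ has a single weight per unit. We merge the two functions by taking the maximum of their cumulative weights. This preserves the range of the likelihood ratio. Conversely, sharpness forces $\mathcal U$ to contain $L$ whenever it contains the equal mixture of $L$ and the constant $1$. Iterating this property removes every constraint except the range. See Appendix B.

## 5 Faster Decay of the Propensity Error

With the correct propensity, the objective never overstates $A(\pi)$. To measure the effect of an incorrect one, let
$$\Omega(\varepsilon)=\sup\big\{S_{\hat e}(\pi)-A(\pi)\ :\ \|\hat e-e\|_\infty\le\varepsilon\big\},$$
where the supremum is over $P_0$, $\pi$ and $\hat e$. Nothing is assumed about the accuracy of the outcome model.

Let $r$ be a fair random sign independent of everything else. For $0<t<1$ define
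$$\mathcal U_t=\{L':L'(1+tr)\in\mathcal U\},\qquad \omega(t)=\sup_{L\in\mathcal U}\ \inf_{L'\in\mathcal U_t}\mathbb E|L-L'|,$$
with $L$ and $L'$ defined on $[0,1]$. Thus $\omega$ measures how far a weight must move to leave room for multiplicative noise. It plays a role similar to the modulus of smoothness of a norm.

**Theorem 3.** *For $0<\varepsilon<\kappa$,*
$$M\omega(2\varepsilon)\le\Omega(\varepsilon)\le M\omega(\varepsilon/\kappa),$$
*and the upper bound also holds with $H$ in place of $A$. As $t\to0$, with constants depending on $\mathcal U$:*

- *(a) every ambiguity set has $t^2\lesssim\omega(t)\lesssim t$;*
- *(b) KL and $\chi^2$ have $\omega(t)\asymp t^2$;*
- *(c) the set $\mathbb E|L-1|^p\le\rho$ has $\omega(t)\asymp t^p$ for $1<p\le2$;*
- *(d) every range set has $\omega(t)\asymp t$.*

By Theorems 2 and 3, an ambiguity set that always gives sharp bounds has the worst possible order of sensitivity to the propensity. For KL and $\chi^2$, the quadratic bound needs only mean-square accuracy.

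**Theorem 4.** *For KL or $\chi^2$, let*
$$\zeta=\sup_{L\in\mathcal U}\mathbb E\Big[L\,\frac{(\hat e(X)-e(X))^2}{e(X)(1-e(X))}\Big].$$
*If $\zeta\le\rho/(1+2\rho)$, then for every policy and every outcome model,*
$$R(s\Gamma_{m,\hat e})\le H(\pi)+\Big(2+(1+2\rho)\sqrt{2/\rho}\Big)M\zeta .$$

Suppose the root-mean-square errors of $m$ and $\hat e\in[\kappa,1-\kappa]$ are at most $n^{-\beta}$ and $n^{-\gamma}$ under every admissible covariate shift. This is Assumption 2 of Mandal (2026), and it gives $\zeta=O(n^{-2\gamma})$. We also have $R(s\Gamma)\le R(s\,\mathbb E[\Gamma\mid X])$ and the standard identity
$$\mathbb E[\Gamma\mid X]-\tau=\sum_w(2w-1)\Big(\frac{e_w}{\hat e_w}-1\Big)\big(\mu(\cdot,w)-m(\cdot,w)\big).$$
By Cauchy–Schwarz, these bound the overstatement by $O(n^{-\beta-\gamma})$. Combining the two bounds,
$$R(s\Gamma_{m,\hat e})\le A(\pi)+O\big(n^{-\gamma-\max(\beta,\gamma)}\big).$$
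A propensity rate of $n^{-1/4}$ therefore limits the overstatement to $O(n^{-1/2})$, even if the outcome model is inconsistent. Informally, an outcome error that creates bias also adds variance to the score, and these sets penalize that variance. The guarantee is one-sided, so it is consistent with the optimality of the product rate for two-sided estimation (Jin and Syrgkanis, 2024).

**Proof sketch**: By Theorem 1, a wrong propensity multiplies the adversary's likelihood ratio by the mean-one noise $\hat e_W/e_W$. The modulus $\omega$ is the cost of absorbing that noise. With noiseless outcomes and $e\equiv1/2$, duality shows that this cost is paid in full. See Appendix C.

## 6 Policy Learning with CVaR

Let $\mathcal U$ be the CVaR set. Put $\sigma=s(2W-1)$, which equals $1$ if the unit received the recommended action and $-1$ otherwise. For $\theta=(\pi,c,\eta)$, with $c$ a bounded function and $\eta\in\mathbb R$, define
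$$k_\theta(X,W,Y)=\Big(\frac\eta2-\sigma\big(Y-c(X,\pi(X))\big)\Big)_+,\qquad G(\theta)=\eta-\frac1\alpha\mathbb E\Big[\frac{k_\theta}{e_W}\Big].$$

**Lemma 1.** *$H(\pi)=\sup_{c,\eta}G(\pi,c,\eta)$, and the supremum may be restricted to $|c|\le M/2$ and $|\eta|\le M$.*

Since $z_+=(|z|+z)/2$ and $\mathbb E[\sigma/e_W\mid X]=0$, optimizing $c$ is an inverse-propensity-weighted *median* regression of $Y-\sigma\eta/2$ on $X$.

**Assumption 2.** The policy class $\Pi$ has VC dimension at most $d$, where $d\ge1$. The class $\mathcal C$ contains $0$ and consists of functions bounded by $M/2$. The class $\{c+t:c\in\mathcal C,\ t\in\mathbb R\}$ has pseudo-dimension at most $d$. We assume the usual measurability of suprema and that the maximum below exists.

**Algorithm (tuned score reweighting).** If $e$ is known, maximize
$$\widehat G(\theta)=\eta-\frac1{\alpha n}\sum_{i=1}^n\frac{k_\theta(X_i,W_i,Y_i)}{e_{W_i}(X_i)}$$
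over $\Theta=\Pi\times\mathcal C\times[-M,M]$, and return the policy component $\hat\pi$.

If $e$ is unknown, Theorem 3(d) shows that substituting $\hat e$ can cause a first-order error. We therefore augment the hinge loss, as Ji, Lei and Spector (2023) do for their dual bounds. From independent data, obtain $\hat e$ and estimates $\widehat F_w(\cdot\mid x)$ of the conditional outcome laws $F_w(\cdot\mid x)$, supported on $[-M/2,M/2]$. Let $\hat v_w(x)=\int k_\theta(x,w,y)\,\widehat F_w(dy\mid x)$, and replace each summand by
$$\hat v_0+\hat v_1+(k_\theta-\hat v_W)/\hat e_W .$$

Write $\varepsilon_e=\|\hat e-e\|_{L^2(P_0)}$ and $\varepsilon_F=\max_w\|\mathsf W_1(\widehat F_w,F_w)\|_{L^2(P_0)}$, where $\mathsf W_1$ is the Wasserstein distance. Let $\mathrm{app}=\sup_\Pi H-\sup_\Theta G$ be the approximation error of $\mathcal C$.

**Theorem 5.** *Suppose Assumption 2 holds. If $e$ is unknown, suppose also that $\hat e_w\ge e_w/2$ and $\varepsilon_F\le\alpha M$. For a universal constant $C$, with probability at least $1-\delta$,*
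$$\sup_{\pi\in\Pi}H(\pi)-H(\hat\pi)\le\mathrm{app}+CM\sqrt{\frac{d\log\frac1{\alpha\kappa}+\log\frac1\delta}{\alpha\kappa n}}+\frac{C\varepsilon_e\varepsilon_F}{\alpha\kappa}.$$
*The last term is absent when $e$ is known.*

*Conversely, let $\alpha\le1/2$ and $n\ge d/(\alpha\kappa)$. There are classes satisfying Assumption 2 for which every learner has expected regret at least $\frac M{32}\sqrt{d/(\alpha\kappa n)}$ on some instance with known $e$ and $\mathrm{app}=0$.*

The dependence on $\alpha\kappa$ is a square root because, near the optimum, the weighted hinge loss has mean $O(\alpha M)$ and range $O(M/\kappa)$. See Appendix D.

## 7 Conclusion and Future Work

Tuned score reweighting performs a sharp joint sensitivity analysis for population shift and treatment assignment. Range sets such as CVaR give the exact bound under hidden shift, at the price of first-order sensitivity to the propensity. KL and $\chi^2$ can be conservative, but their overstatement is quadratic in the propensity error. No ambiguity set has both advantages.

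We leave two questions open.

- **Fast rates.** Which margin conditions give regret $o(n^{-1/2})$ for $H$?
- **Computation.** For a fixed policy and convex $\mathcal C$, the known-propensity objective is concave. Can the joint search be done efficiently for tree policies?

**Limitations.** Theorems 1–4 concern population objectives, and our regret bound covers only CVaR. We treat deterministic binary policies and bounded outcomes, and we report no experiments. Finally, $H$ is a more demanding criterion than $A$, and its maximizer need not maximize $A$.

# Appendix

## A Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Choose $q>0$ and $q_1\in(2q,1)$ so that the ambiguity set can raise the probability of an event from $\hat q$ to $q_1$ for all $\hat q$ near $q$. For KL and $\chi^2$, take $q_1=3q$ with $q$ small. For CVaR, take $q<\alpha$ and $q_1\in(2q,q/\alpha)$.

Let $Z=-1$ with probability $q$ and $Z=h$ otherwise. At $h=q/(1-q)$ we have $\mathbb EZ=0$ and $h-(1+h)q_1<-h$. Increase $h$ slightly, so that this inequality persists and $\mathbb EZ>0$.

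Let $X\sim\mathrm{Unif}[0,1]$, $W\sim\mathrm{Ber}(1/2)$ and $Z$ be independent, and set $Y(1)=Z/2=-Y(0)$. Then $\tau=\mathbb EZ>0$. The true nuisances give $b=0$ in (1), so $\Gamma_i=Z_i$. With probability tending to one, the empirical objective of treating everybody is at most $h-(1+h)q_1<-h$. The objective of treating nobody is a weighted average of the $-Z_i$, which is at least $-h$. ∎

Write $V=s(2W-1)Y$. Call a weight $L=L(X,W,Y)$ *$\hat e$-balanced* if $\mathbb E[L(2W-1)/\hat e_W\mid X]=0$. Equivalently, the law $L\cdot P_0$ has propensity $\hat e$.

**Lemma 2.** *$S_{\hat e}(\pi)=\min\{\mathbb E[LV/\hat e_W]:L\in\mathcal U\text{ is }\hat e\text{-balanced}\}$, where $\min\emptyset=+\infty$.*

*Proof.* In $L^1(P_0)$, the set $\mathcal U$ is convex, closed and uniformly integrable. It is therefore weakly compact by the Dunford–Pettis theorem. By (1),
$$\mathbb E[Ls\Gamma]=\mathbb E[LV/\hat e_W]-\mathbb E\big[s\,b(X)\,L(2W-1)/\hat e_W\big].$$
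This expression is affine and weakly continuous in $L$, and affine and continuous in $b\in L^\infty$. Sion's minimax theorem lets us exchange $\sup_b$ and $\min_L$. The supremum over $b$ equals the first term if $L$ is balanced, and $+\infty$ otherwise. ∎

**Proof of Theorem 1.** Let $(P,Q)$ be feasible, with likelihood ratio $L$. Under $Q\otimes\hat e$ the working propensity is correct and there is no confounding. Hence, for every $m$,
$$R(s\Gamma_{m,\hat e})\le\mathbb E_P[Ls\Gamma_{m,\hat e}]=\mathbb E_{Q\otimes\hat e}[s\Gamma_{m,\hat e}]=\mathbb E_Q[s\Delta].$$

For the reverse inequality, assume $S_{\hat e}(\pi)<\infty$ and take a minimizer $L$ in Lemma 2. Let $\widetilde Q=L\cdot P_0$. Let $K_w(\cdot\mid x)$ be a version of the law of $Y$ given $(X,W)=(x,w)$ under $\widetilde Q$, supported on $[-M/2,M/2]$.

Consider the kernel that sets $Y(W)=Y$ and draws $Y(1-W)$ from $K_{1-W}(\cdot\mid X)$. Applied to $P_0$, it gives a completion $P$. Since $\widetilde Q$ has propensity $\hat e$, the same kernel applied to $\widetilde Q$ gives $Q\otimes\hat e$, where
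$$Q(dx,dy_0,dy_1)=\widetilde Q_X(dx)\,K_0(dy_0\mid x)\,K_1(dy_1\mid x).$$
Therefore $d(Q\otimes\hat e)/dP=L\in\mathcal U$, and $\mathbb E_Q[s\Delta]=\mathbb E[LV/\hat e_W]=S_{\hat e}(\pi)$.

Finally, let $P$ be unconfounded and put $\xi=\hat e_W/e_W$. For a mean-one weight $L'=L'(X,Y(0),Y(1))$, the population $Q=L'\cdot P_{X,Y(0),Y(1)}$ has $d(Q\otimes\hat e)/dP=L'\xi$. Thus
$$L'\xi\in\mathcal U\quad\Longrightarrow\quad S_{\hat e}(\pi)\le\mathbb E[L's\Delta].\tag{2}$$
Taking $\hat e=e$ gives $S_e\le H$. ∎

## B Sharpness under Hidden Shift

**Lemma 3 (Merging weights).** *Let $L\ge0$ have mean one and be $e$-balanced. There are an unconfounded completion and a mean-one weight $L'$, on an extension of its probability space, such that:*

1. *$\mathbb E[L's\Delta]\le\mathbb E[LV/e_W]$;*
2. *$\operatorname{ess\,inf}L\le L'\le\operatorname{ess\,sup}L$ almost surely;*
3. *$\mathbb Ef(L')\le\mathbb Ef(L)/\kappa$ for every measurable $f\ge0$.*

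*Proof.* Let $q_w(x,\cdot)$ be the quantile function of $V$ given $(X,W)=(x,w)$. Take $U$ uniform on $(0,1)$ and independent of $(X,W)$, and set $Y(w)=s(2w-1)q_w(X,U)$. This is an unconfounded completion with $s\Delta=q_0+q_1$.

Write $L_w(X,U)=L(X,w,Y(w))$ and $\Lambda_w(x,u)=\int_0^uL_w(x,v)\,dv$. Balance says that $\Lambda_0(X,1)=\Lambda_1(X,1)=\mathbb E[L\mid X]$. Define
$$L'=L_1\mathbf 1\{\Lambda_1>\Lambda_0\}+L_0\mathbf 1\{\Lambda_1\le\Lambda_0\}.$$
An absolutely continuous function $g$ satisfies $(g_+)'=g'\mathbf 1\{g>0\}$ almost everywhere. Applying this to $\Lambda_1-\Lambda_0$ gives $\int_0^uL'=\max(\Lambda_0,\Lambda_1)$. In particular, $\mathbb EL'=1$.

For each $w$, the function $D_w=\max(\Lambda_0,\Lambda_1)-\Lambda_w$ is nonnegative and vanishes at $u=0$ and $u=1$. Since $q_w$ is bounded and nondecreasing,
$$\int_0^1(L'-L_w)\,q_w\,du=-\int D_w\,dq_w\le0 .$$
Sum over $w$ and average over $X$. This proves the first claim, because $\mathbb E[L_0q_0+L_1q_1]=\mathbb E[LV/e_W]$.

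Since $L'\in\{L_0,L_1\}$,
$$\mathbb Ef(L')\le\mathbb E[f(L_0)+f(L_1)]=\mathbb E[f(L)/e_W]\le\mathbb Ef(L)/\kappa .$$
This is the third claim. The second follows by taking $f$ to be the indicator of the complement of $[\operatorname{ess\,inf}L,\operatorname{ess\,sup}L]$. ∎

**Proof of Theorem 2.** For (1)⇒(2), apply Lemma 3 to a minimizer in Lemma 2. The merged weight lies in $\mathcal U$, so $H\le S_e$. Theorem 1 gives the reverse inequality. The implication (2)⇒(3) is immediate.

For (3)⇒(1), define the *$\vartheta$-dilution* of $L'$ to equal $L'$ on an independent event of probability $\vartheta$, and $1$ otherwise.

**Step 1. Undoing dilution.** Suppose the $\frac12$-dilution of $L'$ is in $\mathcal U$. Realize $L'$ as a function of a uniform variable $U$. For measurable $z$ with $|z|\le M/2$, consider the balanced trial with $Y(1)=z(U)$ and $Y(0)=0$, and take $\pi\equiv1$. Then $H=R(z(U))$.

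The weight $L=\mathbb E[WL'+1-W\mid W,Y]$ is in $\mathcal U$ and is $e$-balanced. It satisfies $\mathbb E[LV/e_W]=\mathbb E[L'z(U)]$. Statement (3) and Lemma 2 therefore give $R(z(U))\le\mathbb E[L'z(U)]$. By scaling, this holds for all bounded $z$. Since $\mathcal U$ is closed and convex in $L^1[0,1]$, Hahn–Banach separation yields $L'\in\mathcal U$.

By iteration, $L'\in\mathcal U$ whenever some $2^{-j}$-dilution of $L'$ is in $\mathcal U$.

**Step 2. Filling the range.** Let $L\in\mathcal U$ be nonconstant, with law $\lambda$, essential infimum $a$ and essential supremum $a'\le\infty$. Let $L'$ have mean one and values in a compact interval $I\subset(a,a')$. The events that $L$ lies below $I$ and above $I$ have probabilities $p_-,p_+>0$. Denote the corresponding conditional laws by $\lambda_-$ and $\lambda_+$.

For $y\in I$, let $N_y$ be the mixture of $\lambda_-$ and $\lambda_+$ with mean $y$. Then $\nu=\mathbb EN_{L'}$ has mean one. Choose $\vartheta=2^{-j}\le\min(p_-,p_+)$, so that $\vartheta\nu\le\lambda$ as measures. The remainder $\nu'=(\lambda-\vartheta\nu)/(1-\vartheta)$ is a probability law with mean one.

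Toss an independent coin with success probability $\vartheta$. Draw from $N_{L'}$ on success and from $\nu'$ otherwise. The draw has law $\lambda$. Its conditional mean given the coin and $L'$ is the $\vartheta$-dilution of $L'$, which therefore lies in $\mathcal U$. Step 1 gives $L'\in\mathcal U$.

Any mean-one variable with values between $a$ and $a'$ is an $L^1$ limit of such $L'$: condition on finite partitions and shrink toward $1$. Hence $\mathcal U$ is a range set. ∎

**Proof of Proposition 2.** The upper bound is in Theorem 1. The lower bound follows from Lemmas 2 and 3, with $f(x)=x\log x-x+1$ or $f(x)=(x-1)^2/2$.

For equality on the left, take no covariates, $\pi\equiv1$, $e\equiv\kappa$ and $Y(0)=0$. If $L'=L'(Y(1))$ has divergence at most $\rho/\kappa$, then $WL'+1-W$ is balanced and has divergence at most $\rho$. Its value in Lemma 2 is $\mathbb E[L'\Delta]$, so $S_e^\rho\le H^{\rho/\kappa}$.

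For equality on the right, take a randomized trial with $Y(1)=e_1Z$ and $Y(0)=-e_0Z$, where $|Z|\le M/2$. The score with $b=0$ equals $Z=\Delta$, so $S_e^\rho\ge H^\rho$. ∎

**Lemma 4.** *The members of a range set are bounded by a common constant.*

*Proof.* Fix a nonconstant $L_0\in\mathcal U$ and let $a=(1+\operatorname{ess\,inf}L_0)/2<1$. Suppose $L\in\mathcal U$ has essential supremum above $2N$, where $N>1$. The average of independent copies of $L$ and $L_0$ has essential infimum at most $a$ and essential supremum above $N$. So $\mathcal U$ contains the mean-one variable $L'$ with values $a$ and $N$. It satisfies $\mathbb E[L'\mathbf 1\{L'=N\}]\ge1-a$. For large $N$, this contradicts uniform integrability. ∎

## C Faster Decay of the Propensity Error

### C.1 Proof of Theorem 3

The set $\mathcal U_t$ is convex, is contained in $\mathcal U$, and is closed under conditional expectations.

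**Upper bound on $\Omega$.** Put $t=\varepsilon/\kappa$ and assume $\omega(t)<\infty$. Fix an unconfounded completion, a weight $L=L(X,Y(0),Y(1))\in\mathcal U$, and $\delta>0$. Realize the law of $L$ on $[0,1]$ and choose $L'\in\mathcal U_t$ with $\mathbb E|L-L'|\le\omega(t)+\delta$. Replacing $L'$ by $\mathbb E[L'\mid L]$ does not increase this distance. We may therefore regard $L'$ as a function of $L$ on the original space.

The variable $\xi=\hat e_W/e_W$ satisfies $|\xi-1|\le t$ and $\mathbb E[\xi\mid X,Y(0),Y(1)]=1$. Given $(X,Y(0),Y(1),W)$, draw a sign $r$ with mean $(\xi-1)/t$. Then $r$ is fair and independent of $L'$. Moreover, $L'\xi$ is a conditional expectation of $L'(1+tr)$, so $L'\xi\in\mathcal U$. By (2),
$$S_{\hat e}(\pi)\le\mathbb E[Ls\Delta]+M(\omega(t)+\delta).$$
Taking infima gives $S_{\hat e}\le H+M\omega(t)\le A+M\omega(t)$.

**Lower bound on $\Omega$.** Let $X$ be uniform on $[0,1]$, $e\equiv1/2$, $\hat e\equiv1/2+\varepsilon$ and $\pi\equiv1$. Set $Y(1)=z(X)/2=-Y(0)$ with $|z|\le M$. Now $Y$ is a function of $(X,W)$, so the balanced weights are exactly those of the form $L'(X)\big(1+2\varepsilon(2W-1)\big)$. Lemma 2 gives
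$$S_{\hat e}-A=\sup_{L\in\mathcal U}\ \inf_{L'\in\mathcal U_{2\varepsilon}}\mathbb E[(L'-L)z].$$
By the dual formula for the $L^1$ distance to a convex set, the supremum over $|z|\le M$ equals $M\omega(2\varepsilon)$.

For the remaining parts, write $L_\vartheta=(1-\vartheta)L+\vartheta$. Then $\mathbb E|L-L_\vartheta|=\vartheta\,\mathbb E|L-1|\le2\vartheta$.

**(a), lower bound.** By uniform integrability there is $K$ with $\mathbb E[L\mathbf 1\{L>K\}]\le1/4$ on $\mathcal U$. Then $\mathbb E[L\mathbf 1\{1/2\le L\le K\}]\ge1/4$, and so $\mathbb E[L^2\exp(-L)]\ge\exp(-K)/8$. For every $L'\in\mathcal U_t$,
$$\sup_{L\in\mathcal U}\mathbb E\exp(-L)\ge\mathbb E[\exp(-L')\cosh(tL')]\ge\mathbb E\exp(-L')+\frac{t^2\exp(-K)}{16}.$$
The map $x\mapsto\exp(-x)$ is $1$-Lipschitz on $[0,\infty)$. Hence $\omega(t)\ge t^2\exp(-K)/16$.

**(a), upper bound.** Condition a nonconstant, nondecreasing member of $\mathcal U$ on the two halves of $[0,1]$. This shows that $1+t_0r\in\mathcal U$ for some $t_0>0$. For $L\in\mathcal U$, the variable $\widetilde L=1+(L-1)(1+r)/2$ is a conditional expectation of $L$, so it is in $\mathcal U$. Now
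$$L_\vartheta(1+tr)-1=(1-\vartheta)(1-t)(L-1)+2t(1-\vartheta)(\widetilde L-1)+\frac t{t_0}(t_0r).$$
Take $\vartheta=t(1+1/t_0)$, which is at most $1$ for small $t$. The three coefficients are nonnegative and sum to at most one. Since $1\in\mathcal U$, convexity gives $L_\vartheta\in\mathcal U_t$. Hence $\omega(t)\le2\vartheta$.

**(b).** For KL, the divergence of $L_\vartheta(1+tr)$ is
$$\mathbb E[L_\vartheta\log L_\vartheta]+\mathbb E[(1+tr)\log(1+tr)]\le(1-\vartheta)\rho+t^2 .$$
Taking $\vartheta=t^2/\rho$ gives the upper bound, and (a) gives the lower bound. The $\chi^2$ case is (c) with $p=2$.

**(c).** Let $g_t(x)=\mathbb E|x(1+tr)-1|^p$, a convex function of $x\ge0$. By Jensen's inequality,
$$|x-1|^p\le g_t(x)\le\big((x-1)^2+t^2x^2\big)^{p/2}\le|x-1|^p+t^px^p .$$
Thus $\mathbb Eg_t(L_\vartheta)\le(1-\vartheta)\rho+t^p(1+\rho^{1/p})^p$. A choice $\vartheta=O(t^p)$ puts $L_\vartheta$ in $\mathcal U_t$.

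For the lower bound, fix a bounded $L\in\mathcal U$ with $\mathbb P(L=1)\ge1/2$ and $\mathbb E|L-1|^p=\rho$. To construct it, use the values $0$ and a large constant on half of the space, and then shrink toward $1$. Since $g_t(1)=t^p$, we have $\mathbb Eg_t(L)\ge\rho+t^p/2$. Also $|g_t'(L)|\le K'$ for a constant $K'$ independent of $t$. For $L'\in\mathcal U_t$, convexity gives
$$\rho\ge\mathbb Eg_t(L')\ge\rho+t^p/2-K'\,\mathbb E|L'-L|.$$
Hence $\omega(t)\ge t^p/(2K')$.

**(d).** Let $B$ be the bound from Lemma 4, and let $D=\sup_{L\in\mathcal U}\mathbb E|L-1|>0$. Take a nonconstant $L'\in\mathcal U_t$ with essential infimum $1-u$ and essential supremum $1+v$. By convexity, $\mathbb E|L'-1|\le2/(1/u+1/v)$, with equality for two-point laws.

Put $v'=v+t(1+v)\le B$. Since $L'(1+tr)\in\mathcal U$, the range property puts the mean-one variable with values $1-u$ and $1+v'$ in $\mathcal U$. Therefore
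$$\frac2D\le\frac1u+\frac1{v'}\le\frac1u+\frac1v-\frac tB\le\frac2{\mathbb E|L'-1|}-\frac tB .$$
So $\mathbb E|L'-1|\le D/(1+tD/(2B))$, which also holds for constant $L'$. The triangle inequality gives
$$\omega(t)\ge D-\frac{D}{1+tD/(2B)}\gtrsim t .$$
The upper bound follows from (a). ∎

### C.2 Proof of Theorem 4

Fix an unconfounded completion and $L=L(X,Y(0),Y(1))\in\mathcal U$. Let $\phi=(\hat e-e)^2/(e(1-e))$. Conditionally on $(X,Y(0),Y(1))$,
$$\mathbb E\xi=1,\qquad\mathbb E\xi^2=1+\phi,\qquad\mathbb E[\xi\log\xi]\le\phi .$$
Both sets satisfy $\mathbb E|L-1|\le\sqrt{2\rho}$, by Pinsker's inequality or Cauchy–Schwarz. Also $\mathbb E[L_\vartheta\phi]\le\zeta$, because $L_\vartheta\in\mathcal U$.

**KL.** Take $L'=L_\vartheta$ with $\vartheta=\zeta/\rho\le1$. The divergence of $L'\xi$ is at most $(1-\vartheta)\rho+\zeta=\rho$. Moreover, $\mathbb E|L-L'|\le\zeta\sqrt{2/\rho}$.

**$\chi^2$.** Take $\vartheta=\zeta(1+2\rho)/\rho\le1$ and
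$$L'=\frac{L_\vartheta}{z(1+\phi)},\qquad z=\mathbb E\frac{L_\vartheta}{1+\phi}\in[1-\zeta,1].$$
Then
$$\mathbb E(L'\xi)^2\le\frac{\mathbb EL_\vartheta^2}{z^2}\le\frac{1+2\rho(1-\vartheta)}{1-2\zeta}=1+2\rho,$$
so $L'\xi\in\mathcal U$. Both $L'$ and $L_\vartheta$ dominate $zL'$, which gives $\mathbb E|L'-L_\vartheta|\le2(1-z)\le2\zeta$. Hence $\mathbb E|L-L'|\le2\zeta+\vartheta\sqrt{2\rho}$.

In both cases, (2) gives $S_{\hat e}(\pi)\le\mathbb E[Ls\Delta]+M\,\mathbb E|L-L'|$. Take the infimum over $L$ and over the completion. ∎

## D Policy Learning with CVaR

### D.1 Proof of Lemma 1

For CVaR, $R(Z)=\max_\eta\{\eta-\mathbb E(\eta-Z)_+/\alpha\}$ (Rockafellar and Uryasev, 2000). We have $s\Gamma=\sigma(Y-b)/e_W$ and $e_W=\frac12+\sigma s(e-\frac12)$. Therefore
$$(\eta-s\Gamma)_+=k_\theta/e_W\qquad\text{with}\qquad c=b+\eta s(e-\tfrac12).$$
Theorem 2 now gives the identity.

For the restriction, use any unconfounded completion to write
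$$\mathbb E[k_\theta/e_W]=\mathbb E\Big[\big(\tfrac\eta2+c-Y(\pi(X))\big)_++\big(\tfrac\eta2-c+Y(1-\pi(X))\big)_+\Big].$$
This is at least $\eta-\mathbb E[s\Delta]$, with equality at $(c,\eta)=(0,M)$. So values $\eta>M$ are unnecessary. Values $\eta<-M$ are unnecessary because $G\le\eta$ and $G(\pi,0,-M)=-M$.

When $c\ge M/2$, the first hinge is active if $\eta\ge0$, and the second vanishes if $\eta\le0$. In both cases the integrand is nondecreasing in $c$. The case $c\le-M/2$ is symmetric, so clipping $c$ cannot decrease $G$. ∎

### D.2 Proof of Theorem 5

We use the following result of Li, Long and Srinivasan (2001), in which $\mathbb E_n$ is the sample mean. Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $d'$, and let $a,\nu\in(0,1/2]$. There is a universal constant $C_0$ such that, if
$$n\ge \frac{C_0}{a^2\nu}\Big(d'\log\frac1\nu+\log\frac1\delta\Big),$$
then with probability at least $1-\delta$ every $f$ in the class satisfies $|\mathbb E_nf-\mathbb Ef|\le a(\mathbb E_nf+\mathbb Ef+\nu)$.

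We treat unknown $e$, conditionally on the nuisance estimates. For known $e$, omit the terms involving $\hat v$; the bias is then zero. Write $G=\eta-g$ and $\widehat G=\eta-\hat g$.

**Step 1. Complexity.** Each summand is a signed sum of the four functions
$$k_\theta/\hat e_W,\qquad \hat v_0,\qquad \hat v_1,\qquad \hat v_W/\hat e_W,$$
all with values in $[0,3M/\kappa]$. At a fixed observation and a fixed value of $\pi(x)$, each is a nondecreasing function of $\eta/2+c$ or of $\eta/2-c$.

On $N\ge d$ points, Sauer's lemma allows at most $(3N/d)^d$ policy patterns. Given the policy pattern, it allows at most $(3N/d)^d$ threshold patterns for each of the two signs. Shattering thus requires $2^N\le(3N/d)^{3d}$. Each of the four classes therefore has pseudo-dimension $O(d)$.

**Step 2. Bias.** Define $v_w$ like $\hat v_w$, with $F_w$ in place of $\widehat F_w$. Then $\mathbb E[v_0+v_1]=\alpha g$. The hinge is $1$-Lipschitz in $y$, so $|v_w-\hat v_w|\le\mathsf W_1(\widehat F_w,F_w)$. Hence
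$$|\mathbb E\hat g-g|=\frac1\alpha\Big|\mathbb E\sum_w\Big(\frac{e_w}{\hat e_w}-1\Big)(v_w-\hat v_w)\Big|\le B_n:=\frac{4\varepsilon_e\varepsilon_F}{\alpha\kappa}.$$
The means of the four functions sum to at most $5\alpha g+6\varepsilon_F\le\alpha(5g+6M)$.

**Step 3. Deviation.** Set $\nu=\alpha\kappa$ and
$$a=C_1\sqrt{\frac{d\log(1/\nu)+\log(1/\delta)}{\nu n}}$$
for a large universal constant $C_1$. Regret is at most $2M$, so we may assume $a\le1/96$. Apply the cited result to the four classes scaled by $\kappa/(3M)$. With probability at least $1-\delta$, every function $\varphi$ in these classes satisfies
$$|\mathbb E_n\varphi-\mathbb E\varphi|\le2a(2\mathbb E\varphi+3\alpha M).$$
Summing and using Step 2,
$$|\hat g-g|\le48a(g+M)+B_n\qquad\text{for all }\theta\in\Theta.$$
If $\min(g,\hat g)\le2M$, then $g\le2M+|\hat g-g|$, and therefore
$$|\widehat G-G|\le288aM+2B_n.\tag{3}$$

**Step 4. Regret.** At $(\pi,0,-M)$ the hinge vanishes identically, so $G=\widehat G=-M$. The maximizer $\hat\theta$ thus has $\hat g\le2M$. Likewise, $\sup_\Theta G$ may be taken over parameters with $g\le2M$. Lemma 1 and two applications of (3) give
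$$H(\hat\pi)\ge G(\hat\theta)\ge\sup_\Theta G-576aM-4B_n .$$
This proves the upper bound.

**Step 5. Lower bound.** Let $X=0$ with probability $1-\alpha$, and $X=j$ with probability $\alpha/d$ for $j=1,\dots,d$. Let $\Pi$ consist of all policies with $\pi(0)=0$, and let $\mathcal C=\{0\}$. Take $e\equiv\kappa$ and $Y(0)=0$, and set $Y(1)=0$ at $X=0$. For $z\in\{\pm1\}^d$, let $Y(1)\in\{\pm M/2\}$ have mean $z_jhM/2$ at $X=j$, where $h=\frac14\sqrt{d/(\alpha\kappa n)}$.

Since $\alpha\le1/2$, zero is an $\alpha$-quantile of $s\Delta$ for every policy. Writing $s_j=2\pi(j)-1$, we obtain
$$H(\pi)=G(\pi,0,0)=-\frac M{4d}\sum_{j=1}^d(1-s_jz_jh).$$
So $\mathrm{app}=0$, and each coordinate with $s_j\ne z_j$ costs $Mh/(2d)$.

Changing one sign of $z$ gives a KL divergence between the sample laws of
$$\frac{n\alpha\kappa}d\,h\log\frac{1+h}{1-h}\le\frac{4n\alpha\kappa h^2}d=\frac14 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every learner makes at least $d/4$ sign errors in expectation for some $z$. Its expected regret there is at least $Mh/8=\frac M{32}\sqrt{d/(\alpha\kappa n)}$. ∎
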